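# The Optimal Exponent for Discovering Degenerate Motifs in Ranked Lists, Assuming CNF-SAT Is Hard

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The DRIM method looks for IUPAC motifs that are enriched at the top of a ranked list of DNA sequences, as measured by the minimum hypergeometric (mHG) score. Since there are $15^\ell$ motifs of length $\ell$, it searches heuristically and corrects p-values by the size of the motif space. We determine how far both steps can be improved in the worst case.

For every motif alphabet containing the four bases and a degenerate symbol, we give an explicit exponent $E(\rho)$. The following hold for lists of $N$ sequences of total length $n\le 2^{\rho\ell}$, where $0<\rho\le2$ is fixed. (i) The best motif can be found in time $2^{E(\rho)\ell}(N\ell)^{O(1)}$. (ii) This exponent is optimal unless satisfiability of CNF formulas of unbounded width can be decided exponentially faster than by exhaustive search. The lower bound holds even for distinguishing a list with a perfectly enriched motif from a list in which every motif occurs in all sequences or in boundedly many. (iii) Unconditionally, the worst-case multiple testing factor is $2^{(E(\rho)+o(1))\ell}$.

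For the IUPAC alphabet and $n=2^{\rho\ell}$, the quantity $2^{E(\rho)\ell}$ equals $8^\ell n$ when $\rho\le0.78$ and $15^\ell$ when $\rho\ge1.05$.

## 2 Abbreviations

- CNF, conjunctive normal form;
- CNF-SAT, satisfiability of CNF formulas with no bound on clause width;
- DRIM, discovery of rank imbalanced motifs;
- HGT, hypergeometric tail;
- mHG, minimum hypergeometric;
- SETH, strong exponential time hypothesis.

## 3 Introduction

### 3.1 Background

We study the cost of the following task, which underlies Eden's thesis [1]:

*Given a ranked list of sequences and a length $\ell$, find the degenerate motif of length at most $\ell$ with the smallest mHG score.*

#### 3.1.1 Searching the motif space

DRIM scans a small space of seeds and extends the promising ones. The thesis motivates this by the $15^{20}$ IUPAC motifs of length 20, and assumes that a long enriched motif contains a detectable seed [1, Sections 3.1.4 and 4.5.1]. Exact alternatives exist for other scores, for example Marschall's [2]. A classical way to save work is to examine only motifs that occur in the input [3]. Its statistical counterpart is to leave hypotheses that cannot be significant out of the Bonferroni correction [4]. Our upper bounds use these two ideas. The main contribution is the matching lower bounds.

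#### 3.1.2 Known lower bounds

Hardness results are known for degenerate primer design [5], for separating two sets of strings by patterns [6], and for motif search with mismatches [7]. They establish NP-hardness, inapproximability or parameterized intractability, but do not fix the base of the exponential running time.

The closest result we know is by Abboud, Fischer, Goldenberg, Karthik and Safier [8]. They encode formulas of fixed clause width into binary Closest String with essentially no loss, so that exhaustive search is optimal under SETH. They leave larger alphabets open for that problem. We also aim for a lossless encoding, but for a different problem. Our encoding handles overlapping symbols, every input size in the stated range, and a large approximation gap.

#### 3.1.3 The hardness assumption

Subexponential algorithms for satisfiability at fixed clause width were announced in 2026 (see [9]), so we do not use SETH. We use the following weaker hypothesis [10], which those algorithms leave open [9, Section 1.2].

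**CNF-SAT hypothesis.** *There is no $\eta>0$ for which a bounded-error randomized algorithm decides satisfiability of all CNF formulas with $v$ variables and $c$ clauses in time $2^{(1-\eta)v}(v+c)^{O(1)}$.*

### 3.2 Open challenges in scanning the motif space

The design of DRIM raises three questions.

(c1) How much of the motif space must an exact algorithm pay for?

(c2) Is the task easier if we only need to detect an overwhelmingly enriched motif?

(c3) How far can the correction for multiple motif testing be reduced?

### 3.3 One exponent governs both search and significance

Let $\Sigma=\{\mathtt{A,C,G,T}\}$. A *motif alphabet* is a family $F$ of nonempty subsets of $\Sigma$ that contains the four singletons and at least one larger set. The IUPAC alphabet consists of all 15 nonempty subsets. With logarithms to base 2, define

$$E(\rho)=\sup_{P}\ \min_{0\le\theta\le1}\Big[\theta\rho+\log\sum_{S\in F}P(S)^\theta\Big],\tag{1}$$

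where $P$ ranges over strictly positive probability distributions on $\Sigma$.

We show that $E(\rho)$ answers all three questions for worst-case lists of total length at most $2^{\rho\ell}$. Under the CNF-SAT hypothesis, and up to factors polynomial in the number of sequences, it is the optimal time exponent for both (c1) and (c2). With no hypothesis, it is the optimal exponent for (c3).

### 3.4 Overview

Section 4 counts the motifs that can occur in a list. It then shows how to store almost $E(\rho)\ell$ freely chosen bits in a single motif. Section 5 derives the algorithm, the statistical bound and the computational lower bound. Three standard arguments are given in the Appendix.

## 4 Materials and Methods

### 4.1 Motifs, scores and the exponent

Fix $F$ and $0<\rho\le2$. A motif $M=M_1\cdots M_\ell$ is a string of nonempty subsets of $\Sigma$. It is an *$F$-motif* if all its symbols belong to $F$. It *matches* a word $w$ of the same length if $w_i\in M_i$ for every $i$. It *occurs* in a sequence if it matches a substring.

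A ranked list $s_1,\dots,s_N$ gives each motif an occurrence vector $\lambda\in\{0,1\}^N$, with $|\lambda|$ ones. Let $\mathrm{HGT}_r(\lambda)$ be the probability that a random rearrangement of $\lambda$ has at least as many ones in its first $r$ entries as $\lambda$ has. As in [1],

$$\mathrm{mHG}(\lambda)=\min_{1\le r<N}\mathrm{HGT}_r(\lambda).$$

The p-value is the probability that a random rearrangement has a score at most this large. The score and the p-value are both at least $1/\binom N{|\lambda|}$. Both equal this bound when all the ones precede all the zeros.

For even $N$ we define two extreme kinds of list.

- A list is *perfect* if some $F$-motif of length $\ell$ occurs in exactly its top half. This motif has score and p-value $1/\binom N{N/2}\le(N+1)2^{-N}$, the smallest possible.
- A list is *$K$-blank* if every IUPAC motif of length at most $\ell$ occurs either in all sequences or in at most $K$. All scores and p-values are then at least $N^{-K}$.

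For a distribution $\mu$ on $F$, let $H(\mu)$ be its entropy and put

$$\kappa(\mu,P)=-\sum_S\mu(S)\log P(S).$$

Let $\Delta$ be the largest number of symbols of $F$ that contain a common base, and write $x^+=\max(x,0)$. Section 7.1 proves

$$E(\rho)=\sup_{\mu,P}\big[H(\mu)-(\kappa(\mu,P)-\rho)^+\big],\tag{2}$$

$$E(\rho)\ge\log\Delta,\qquad E(\rho)>\rho+0.1.\tag{3}$$

### 4.2 Counting the motifs that occur

The *class* of a word or motif is the set of its rearrangements. Its *composition* is the empirical distribution of its symbols. We use three standard estimates for strings of length $b$ over $q$ symbols [11, Section 11.1]:

- There are at most $(b+1)^q$ classes.
- The class of composition $\mu$ has between $(b+1)^{-q}2^{bH(\mu)}$ and $2^{bH(\mu)}$ members.
- That class has probability at least $(b+1)^{-q}$ under independent sampling from $\mu$.

Write $P(B)=\prod_iP(B_i)$ for a motif $B$. Let $\mathcal U\subseteq\Sigma^b$ be a class of composition $P$. Its words are equally likely under $P$, so

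$$\frac{|\{u\in\mathcal U:B\text{ matches }u\}|}{|\mathcal U|}\le(b+1)^4P(B).\tag{4}$$

By symmetry and double counting, the left side is also the fraction of the class of $B$ that matches any fixed word of $\mathcal U$.

**Lemma 4.1** *In a list of total length at most $2^{\rho\ell}$, at most $V=(\ell+1)^{24}2^{E(\rho)\ell}$ different $F$-motifs of length at most $\ell$ occur.*

**Proof:** Take the word of length $\ell$ starting at each position of the list, padding with $\mathtt A$ at the end of a sequence. Fix a motif composition $\mu$ and a word composition $P$. By (4), the number of motifs of composition $\mu$ that match one of these words of composition $P$ is at most

$$2^{\ell H(\mu)}\min\{1,\ 2^{\rho\ell}(\ell+1)^42^{-\ell\kappa(\mu,P)}\}\le(\ell+1)^42^{E(\rho)\ell}.$$

The inequality follows from (2). If $P$ has zeros, it follows by continuity when $\kappa$ is finite, and the count is zero otherwise.

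Sum over the at most $(\ell+1)^{19}$ pairs $(\mu,P)$. Every shorter motif that occurs is a prefix of a motif just counted, which costs a further factor of at most $\ell$. ◇

### 4.3 Bounding a motif through the words it matches

Our lower bound must rule out motifs that match too many words, but a list can only penalize a motif for matching individual words. The next lemma shows that this suffices.

Say that $B$ is *dominated* by $B_0$ if every word matched by $B$ is a rearrangement of a word matched by $B_0$.

**Lemma 4.2** *If $B$ is dominated by $B_0$, then $P(B)\le P(B_0)$ for every distribution $P$.*

**Proof:** We use the Gumbel-max identity (see [12]). By continuity, assume $P>0$. For $\sigma\in\Sigma$ let $\xi_\sigma$ be independent exponential variables with rates $P(\sigma)$, and set $g_\sigma=-\ln\xi_\sigma$. The minimum of $\xi_\sigma$ over $\sigma\in S$ is exponential with rate $P(S)$. Hence

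$$\mathbb E\max_{\sigma\in S}g_\sigma=\ln P(S)+c_0$$

for an absolute constant $c_0$. Moreover,

$$\sum_i\max_{\sigma\in B_i}g_\sigma=\max_{w\text{ matched by }B}\ \sum_ig_{w_i}.$$

Rearranging $w$ does not change the last sum. The right side is therefore at most the corresponding quantity for $B_0$. Taking expectations gives $\ln P(B)\le\ln P(B_0)$. ◇

### 4.4 How to store bits in a block

Fix $B_0\in F^b$ with $b\ge2$, and let $\mathcal T$ be its class. Choose a word class $\mathcal U$ in which $B_0$ matches the largest fraction of words, and call this fraction $\beta$. Since $P(B_0)$ is a weighted average of these fractions over all classes,

$$P(B_0)\le\beta\quad\text{for every }P.\tag{5}$$

In particular $\beta\ge4^{-b}$.

Identify $\Sigma$ with $\mathbb Z_4$. Given integers $d_1,d_2,d_3$, a *$t$-probe* of $u\in\mathcal U$ is a word obtained by adding $t$ to exactly $d_t$ letters of $u$. We call $t\in\{1,2,3\}$ a *track*.

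**Lemma 4.3** *There are integers $d_t,h_t\ge0$, and for each $u\in\mathcal U$ an assignment of a value in $\{0,1\}^{h_t}$ to each $t$-probe of $u$, with the following properties.*

*(i) The sum $h=h_1+h_2+h_3$ satisfies $\log(\beta|\mathcal T|)-O(\log b)\le h\le3b$, with an absolute implied constant.*

*(ii) For every $u\in\mathcal U$ and every triple of values $y=(y_1,y_2,y_3)$, some motif $B(u,y)\in\mathcal T$ matches $u$ and, for each $t$, matches exactly one $t$-probe of $u$. That probe has value $y_t$.*

**Proof:** It suffices to treat one $u$, since permuting positions gives the others. Exactly $\beta|\mathcal T|$ motifs $B\in\mathcal T$ match $u$. Each is determined by its three sets

$$X_t=\{i:u_i+t\in B_i\}.$$

Keep those with the most common triple of sizes, and call this triple $(d_1,d_2,d_3)$. This loses a factor of at most $(b+1)^3$. Each remaining motif matches exactly one $t$-probe, the one that alters the positions $X_t$.

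Arrange these motifs as the leaves of a tree whose three levels branch on $X_1$, $X_2$ and $X_3$. Group the level-two nodes by the integer part of the logarithm of their number of children. Keep the group with the most leaves, and trim its nodes to a common number of children. This loses a factor of at most $2(b+1)$. Do the same at level one. The tree now has uniform branching numbers $k_1,k_2,k_3\le2^b$, with

$$k_1k_2k_3\ge\frac{\beta|\mathcal T|}{4(b+1)^5}.$$

Let $2^{h_t}$ be the largest power of two not exceeding $\max\{1,k_t/(4b)\}$. Then $2^{h_t}\ge k_t/(8b)$, which proves (i).

Assign independent uniform values to the probes, as in random binning [13]. If $h_t>0$, a given value is absent among the $k_t$ children of a given node with probability at most $e^{-4b}$. For each track there are at most $4^b$ nodes and $2^b$ values, and $8^be^{-4b}<1$. So each track has an assignment in which every node sees every value among its children. This is trivial when $h_t=0$. Descending the tree according to $y_1,y_2,y_3$ gives $B(u,y)$. ◇

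### 4.5 Anchors

Fix $0<\varepsilon\le0.1$. For a large motif length $\ell$, let $m$ be the largest multiple of $3b$ with $(b+1)(m+1)+2\le\ell$. Put

$$a=\max\Big\{0,\ \Big\lfloor m\big(\min\{\rho b,\log(1/\beta)\}-4\log(b+1)-7\big)\Big\rfloor\Big\}.$$

**Lemma 4.4** *The constant $b$ and the motif $B_0$ can be chosen so that, for all large $\ell$,*

$$a+(m-m/b)h\ge(E(\rho)-\varepsilon/2)\ell\qquad\text{and}\qquad a+6m\le\rho\ell.\tag{6}$$

**Proof:** Choose $\mu,P$ within $\varepsilon/4$ of the supremum in (2). Let $B_0$ have composition $\mu_b$, where $\mu_b\to\mu$ as $b\to\infty$. By Lemma 4.3,

$$a+(m-m/b)h\ge m\big[\log|\mathcal T|-(\log(1/\beta)-\rho b)^+-O(\log b)\big].$$

We have $\log|\mathcal T|\ge bH(\mu_b)-O(\log b)$, and (5) gives $\log(1/\beta)\le b\kappa(\mu_b,P)$. Also $mb/\ell\to b/(b+1)$ as $\ell\to\infty$. The first inequality follows for a sufficiently large $b$. The second follows from the definition of $a$ once $\rho b\ge6$. ◇

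From now on $b$, $B_0$ and the tables of Lemma 4.3 are fixed. They depend only on $F,\rho,\varepsilon$.

A *core* word or motif consists of $m$ blocks of length $b$. For each $z\in\{0,1\}^a$, independently draw a uniform core word $U_z\in\mathcal U^m$, called an *anchor*. We use the following terms.

- A core word is *near* $U_z$ if it differs from $U_z$ in at most $2m/b$ blocks.
- A core motif *approaches* $z$ if it matches a word near $U_z$.
- A core IUPAC motif is *thin* if each of its blocks is dominated by $B_0$.

Let $W$ be the set of words near some anchor. Then

$$|W|\le2^a\cdot2^m4^{2m}=2^{a+5m}.\tag{7}$$

A *cell* is a pair $(i,t)$ of a block index and a track. An *array* $y$ gives each cell a value $y(i,t)\in\{0,1\}^{h_t}$. If $U_z=(u_1,\dots,u_m)$, let $M(z,y)$ be the core motif whose $i$th block is $B(u_i,y(i,\cdot))$. It is a thin $F$-motif and it matches $U_z$.

**Lemma 4.5** *(i) With probability at least $1-2^{-m}$, every thin motif approaches at most $4b$ indices $z$.*

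*(ii) For each fixed $(z,y)$, with probability at least $1-2^{-m}$, the motif $M(z,y)$ approaches no $z'\ne z$.*

**Proof:** Both claims are trivial if $a=0$, so assume $a>0$. By (4), Lemma 4.2 and (5), a block of a thin motif matches a uniform word of $\mathcal U$ with probability at most $(b+1)^4\beta$. A fixed thin motif therefore approaches a given $z$ with probability at most

$$2^m\big((b+1)^4\beta\big)^{m-2m/b}\le\big(32(b+1)^4\beta\big)^m=:p,$$

where we used $\beta\ge4^{-b}$. The definition of $a$ gives $2^ap\le2^{-m}$. This proves (ii), because $M(z,y)$ is independent of the other anchors.

There are at most $16^{bm}$ core motifs. Hence (i) fails with probability at most $16^{bm}(2^ap)^{4b+1}\le2^{-m}$. ◇

### 4.6 From core words to sequences

A motif can occur at any offset in a sequence. To control this, we *frame* a core word $w=(w_1,\dots,w_m)$ as

$$\widehat w=\mathtt C^{b+1}\,\mathtt A\,w_1\,\mathtt A\,w_2\cdots\mathtt A\,w_m\,\mathtt A^{q}\,\mathtt G,$$

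where $q\ge1$ makes the length equal to $\ell$. A core motif $M$ is framed in the same way, giving $\widehat M$. The *core* of an arbitrary motif of length $\ell$ is its restriction to the block positions.

**Lemma 4.6** *Given $Q,D_1,\dots,D_N\subseteq W$, one can construct sequences $s_1,\dots,s_N$ of total length $O(N|W|\ell)$, in time $N|W|\ell^{O(1)}$, such that:*

*(i) $\widehat M$ occurs in $s_j$ if and only if $M$ matches a word of $Q\cup D_j$.*

*(ii) If an IUPAC motif of length at most $\ell$ occurs in some but not all sequences, then its length is $\ell$. Its core matches no word of $Q$, and matches a word of $D_j$ whenever the motif occurs in $s_j$.*

**Proof:** The *common pieces* are the words $\widehat w$ for $w\in Q$, together with two truncations of $\widehat w$ for every $w\in W$. One truncation omits the first letter and the other omits the last. Form $s_j$ from the common pieces and the pieces $\widehat w$ for $w\in D_j$, placing $\mathtt A^\ell$ before and after every piece.

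The run $\mathtt C^{b+1}$ appears only at the start of a piece that has kept its first letter. If that piece has lost its last letter, the substring of length $\ell$ starting there ends in $\mathtt A$ rather than $\mathtt G$. So $\widehat M$ can match only a complete piece, which proves (i).

A substring of length at most $\ell$ meets at most one piece. If it meets $\widehat w$ without containing all of it, then it also appears at one of the two truncations of $\widehat w$. Thus every substring of $s_j$ of length at most $\ell$ appears in all the sequences, except possibly the words $\widehat w$ with $w\in D_j$.

A motif as in (ii) can therefore occur only by matching these words. It has length $\ell$ and accepts the frame. If its core matched a word of $Q$, it would occur in every sequence. ◇

## 5 Results

### 5.1 An exact algorithm

**Theorem 5.1** *Given $N$ ranked sequences of total length $n\le2^{\rho\ell}$, an $F$-motif of length at most $\ell$ with minimum mHG score can be found in time*

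$$\min\{2^{E(\rho)\ell},\ \Delta^\ell n\}\cdot(N\ell)^{O(1)}.$$

**Proof:** For each sequence and each length up to $\ell$, start with the set of its substrings of that length. Process the positions in order. At position $i$, replace each current motif by all motifs obtained by substituting for its $i$th base a symbol of $F$ containing that base. Remove duplicates after each position.

Every intermediate motif occurs in the sequence, and the final set consists of all motifs of that length that occur in it. Each set has size at most $V$ by Lemma 4.1, and clearly at most $\Delta^\ell n$. Merging the sets gives all nonzero occurrence vectors. Each is scored exactly in time $N^{O(1)}$. By (3), reading the input also fits within the bound. ◇

### 5.2 The multiple testing factor

**Theorem 5.2** *Let a fixed collection of sequences of total length at most $2^{\rho\ell}$ be ranked uniformly at random.*

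*(i) For $0<\tau<1$, the probability that some $F$-motif of length at most $\ell$ has p-value at most $\tau/V$ is at most $\tau$. Here $V=(\ell+1)^{24}2^{E(\rho)\ell}$.*

*(ii) For every $\varepsilon>0$ and all large $\ell$, there is such a collection of $O(\ell)$ sequences for which, with probability $1-2^{-\Omega(\ell)}$, the list is perfect and some $F$-motif of length $\ell$ has p-value at most $2^{-(E(\rho)-\varepsilon)\ell}$.*

**Proof:** The set of motifs that occur does not depend on the ranking, and all other motifs have p-value 1. Lemma 4.1 and a union bound give (i).

For (ii), assume $\varepsilon\le0.1$. Apply Lemma 4.6 with $Q=\emptyset$ and one set $D_j$ for each of the $a+mh$ bits of a pair $(z,y)$.

- For a bit of $z$, take all anchors $U_z$ for which this bit is 1.
- For a bit of cell $(i,t)$, take all words obtained from an anchor by replacing block $i$ with a $t$-probe of that block whose value has this bit equal to 1.

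If $M(z,y)$ approaches no $z'\ne z$, then Lemmas 4.3 and 4.6 show that the occurrence vector of $\widehat M(z,y)$ is exactly $(z,y)$.

If $a+mh$ is odd, fix one bit to 0 and discard its sequence. The number $N$ of sequences is now even, and $N\ge(E(\rho)-\varepsilon/2)\ell-1$. By (6) and (7), their total length is at most $2^{\rho\ell}$.

By Lemma 4.5(ii) and averaging, some choice of anchors realizes a fraction at least $1-2^{-m}$ of all vectors with $N/2$ ones. Fix this choice. The top half of a random ranking is a uniform subset of size $N/2$, so the list is perfect with probability at least $1-2^{-m}$. The corresponding p-value is at most $(N+1)2^{-N}\le2^{-(E(\rho)-\varepsilon)\ell}$. ◇

### 5.3 From formulas to ranked lists

We now let $(z,y)$ hold an assignment to a formula. Two difficulties arise. A word can probe only one track of each block, whereas a clause may need all three. A motif may also fail to give values to some cells. One of Gallager's low-density parity-check codes [14] resolves both.

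Take three independent uniform partitions of $\{1,\dots,m\}$ into parts of size $3b$, and call the parts *checks*. Let $\mathcal C\subseteq\mathbb F_2^m$ consist of the vectors with even sum on every check. Its dimension is at least $m-m/b$.

Section 7.2 gives a constant $0<\alpha\le1/b$ such that, with probability at least $0.98$, the code has no nonzero word of weight at most $\alpha m$. We then call the code *good*.

For a set $\Phi$ of block indices, let $\Gamma(\Phi)$ be the union of the checks meeting $\Phi$. Then $\Phi\subseteq\Gamma(\Phi)$ and $|\Gamma(\Phi)|\le9b|\Phi|$.

**Lemma 5.3** *If $\mathcal C$ is good and $|\Phi|\le\alpha m$, then two codewords that agree on $\Gamma(\Phi)\setminus\Phi$ also agree on $\Phi$.*

**Proof:** Take their difference and set it to zero outside $\Phi$. This changes no entry of a check meeting $\Phi$, and makes every other check identically zero. The result is a codeword of weight at most $\alpha m$, so it is zero. ◇

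Define the constants

$$\gamma=\frac{\alpha}{2(9b)^3},\qquad K_0=\lceil9b/\gamma\rceil,\qquad K=4bK_0.$$

**Theorem 5.4** *Let $N=2^{o(\ell)}$ be even and let $\ell$ be large. Let $\varphi$ be a CNF formula with at most $(E(\rho)-\varepsilon/2)\ell$ variables and between $1$ and $2^{m/2}$ clauses, each with at most $\gamma m$ literals. A randomized algorithm constructs, in time $O(2^{\rho\ell})$, a list of $N$ sequences of total length at most $2^{\rho\ell}$. With probability at least $0.9$, the list is perfect if $\varphi$ is satisfiable and $K$-blank otherwise.*

**Proof:**

*Placing the variables.* Draw the code and the anchors independently. An array consists of $h$ binary vectors of length $m$, one for each bit position of each track. Call it *valid* if all these vectors belong to $\mathcal C$.

Choose $m-m/b$ coordinates on which $\mathcal C$ takes all possible values. Assign the variables of $\varphi$ to distinct bits of $z$ and of the cells in these blocks. There is room by (6). Every truth assignment is then represented by a pair $(z,y)$ with $y$ valid.

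*The set $Q$.* Let $w$ be near $U_z$. If block $i$ of $w$ is a $t$-probe of block $i$ of $U_z$, say that $w$ *reports* the value of this probe for cell $(i,t)$. Call $w$ *acceptable for $z$* if both of the following hold:

(a) Every block of $w$ is a rearrangement of a word matched by $B_0$.

(b) For every clause, some valid array $y$ agrees with all values reported by $w$ and makes $(z,y)$ satisfy that clause.

Let $Q$ contain every word that is near some $U_z$ and is not acceptable for that $z$. Condition (b) is decided by solving one linear system over $\mathbb F_2$ per literal.

*The sets $D_j$.* Divide the blocks into $m/b$ intervals of $b$ blocks. For each $j\le N/2$, independently choose one uniform cell in each interval, and call the chosen set $\Pi_j$. Let $D_{j,z}$ contain all words obtained from $U_z$ by replacing block $i$ with one of its $t$-probes, for every $(i,t)\in\Pi_j$. Put $D_j=\bigcup_zD_{j,z}$. For $j>N/2$, put $D_j=\emptyset$.

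Apply Lemma 4.6. By (6) and (7), the time and the total length are at most $2^{a+5.5m+o(m)}\le2^{\rho\ell}$.

*A covering property.* Any $K_0$ given sets $\Pi_j$ all avoid a given set of more than $\gamma m$ cells with probability at most $\exp(-K_0\gamma m/(3b))\le e^{-3m}$. There are $8^m$ sets of cells. So, except with probability $N^{K_0}8^me^{-3m}=o(1)$,

$$\text{any }K_0\text{ of the sets }\Pi_j\text{ together cover all but at most }\gamma m\text{ cells.}\tag{8}$$

This use of random subsets to amplify a gap is the disperser method; compare [15].

*Satisfiable formulas.* Fix a pair $(z,y)$, with $y$ valid, that represents a satisfying assignment. Choose it independently of the anchors, and let $M=M(z,y)$.

Every word near $U_z$ that $M$ matches is acceptable for $z$. Indeed, (a) holds because the blocks of $M$ are rearrangements of $B_0$. By Lemma 4.3 all reported values agree with $y$, which gives (b).

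By Lemma 4.5(ii), with probability $1-o(1)$ the motif $M$ approaches no other anchor. It then matches no word of $Q$. It matches a word of $D_{j,z}$ for each $j\le N/2$. So $\widehat M$ occurs in exactly the top half of the list.

*Unsatisfiable formulas.* Assume that the code is good and that (8) and the conclusion of Lemma 4.5(i) hold. This has probability at least $0.98-o(1)$.

Consider a motif of length at most $\ell$ that occurs in some but not all sequences, and let $M$ be its core. By Lemma 4.6, $M$ matches no word of $Q$. It suffices to show that $M$ matches words of at most $K$ sets $D_j$.

Suppose that $M$ matches $w^0\in D_{j,z}$. Replace up to $m/b$ blocks of $w^0$ by any words matched by the corresponding blocks of $M$. The result is near $U_z$ and is matched by $M$, so it is acceptable for $z$. We call this operation *splicing*.

Splicing one block at a time and using (a) shows that $M$ is thin. Hence $M$ approaches at most $4b$ indices $z$. It remains to show that, for each $z$, it matches words of fewer than $K_0$ sets $D_{j,z}$.

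Suppose this fails for some $z$. By (8), there is a set $\Phi$ of at most $\gamma m$ blocks such that, for every $i\notin\Phi$ and every $t$, block $i$ of $M$ matches a $t$-probe of block $i$ of $U_z$. Fix one such probe for each of these cells, and call its value $x(i,t)$.

A *query* is a set of at most $m/b$ cells lying in distinct blocks outside $\Phi$. Splicing in their probes and using (b) gives the following.

> (∗) For every query and every clause, some valid array $y$ agrees with $x$ on the query and makes $(z,y)$ satisfy the clause.

We first extend $x$ to a valid array $y^*$. Fix a track $t$ and query its cells in $\Gamma(\Phi)\setminus\Phi$. Let $y^t$ be a valid array supplied by (∗). On track $t$, define $y^*$ to equal $y^t$ on $\Phi$ and $x$ elsewhere.

A check meeting $\Phi$ lies inside $\Gamma(\Phi)$, where $y^*$ and $y^t$ agree on this track, so it is satisfied. A check avoiding $\Phi$ is also satisfied, by (∗) applied to its $3b$ cells on track $t$. Thus $y^*$ is valid.

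Now take any clause, and let $J$ be the set of blocks holding its variables. Define

$$\Phi_0=\Phi\cup J,\qquad\Phi_t=\Gamma(\Phi_{t-1})\quad(t=1,2,3).$$

Then $|\Phi_3|\le(9b)^3\cdot2\gamma m=\alpha m\le m/b$. The three sets $\Phi_t\setminus\Phi_{t-1}$ are disjoint and avoid $\Phi$. A single query can therefore read track $t$ on $\Phi_t\setminus\Phi_{t-1}$ for all three values of $t$. (Reading through disjoint recovery sets is the idea behind batch codes [16].)

Let $y$ be the array supplied by (∗) for this query and this clause. By Lemma 5.3, $y$ and $y^*$ agree on track $t$ throughout $\Phi_{t-1}$, which contains $J$. So they agree on every cell holding a variable of the clause, and $(z,y^*)$ satisfies it.

The clause was arbitrary, so $\varphi$ is satisfiable, a contradiction. Hence $M$ matches words of at most $4b(K_0-1)\le K$ sets $D_j$. ◇

### 5.4 The lower bound on running time

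**Theorem 5.5** *Assume the CNF-SAT hypothesis. For every motif alphabet $F$, every $0<\rho\le2$ and every $\varepsilon>0$, there is a constant $K$ with the following property. Let $N(\ell)$ be even and computable in time polynomial in $\ell$, with $N(\ell)\to\infty$ and $N(\ell)=2^{o(\ell)}$. Among lists of $N(\ell)$ sequences of total length at most $2^{\rho\ell}$, no bounded-error randomized algorithm distinguishes perfect lists from $K$-blank lists in time*

$$2^{(E(\rho)-\varepsilon)\ell}(N\ell)^{O(1)}.$$

**Proof:** We may assume $\varepsilon\le0.1$. Write $E=E(\rho)$, take $K$ from Section 5.3, and suppose such an algorithm exists. Given a formula with $c$ clauses and a large number $v$ of variables, set

$$\ell=\lceil v/(E-\varepsilon/2)\rceil,\qquad k=\lfloor\gamma m\rfloor.$$

The ratio $v/k$ is bounded by a constant. We can therefore fix $\delta>0$ so that, for large $v$, the condition $c\le2^{\delta v}$ implies

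$$c\le2^{m/2}\qquad\text{and}\qquad(c+1)^{v/k}\le2^{\varepsilon\ell/4}.$$

If $c>2^{\delta v}$, exhaustive search already takes time $(v+c)^{O(1)}$.

Otherwise apply Schuler's width reduction [17], recalled in Section 7.3. It produces at most $(c+1)^{v/k}$ formulas of width at most $k$, each with at most $v$ variables and $c$ clauses. The input is satisfiable if and only if one of them is.

A formula with no clauses is satisfiable. For each other formula, apply Theorem 5.4 and run the assumed algorithm, stopping it at its time bound. The answer is correct with probability at least $0.9\cdot\frac23=0.6$. A majority over $O(\ell)$ independent repetitions makes all the answers correct with high probability.

By (3), $\rho\le E-\varepsilon$. The total time is therefore at most

$$2^{(E-3\varepsilon/4+o(1))\ell}\le2^{(1-\eta)v}$$

for some constant $\eta>0$. This contradicts the hypothesis. ◇

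**Corollary 5.6** *Under the CNF-SAT hypothesis:*

*(i) For no $\Delta'<\Delta$ can the best $F$-motif be found in time $(\Delta')^\ell n^{O(1)}$.*

*(ii) The lower bound of Theorem 5.5 applies to approximating the largest value of $-\log\mathrm{mHG}$ within any factor $o(N/\log N)$.*

*(iii) If $N\ge5\ell$, it also applies to deciding whether any $F$-motif of length at most $\ell$ has p-value below $10^{-3}|F|^{-\ell}$.*

**Proof:** For (i), suppose the time is $(\Delta')^\ell n^d$. Choose $\rho$ with $\log\Delta'+d\rho<\log\Delta$, and use (3).

For (ii), the optimum is at least $N-\log(N+1)$ in a perfect list and at most $K\log N$ in a $K$-blank list.

For (iii), note that $(N+1)2^{-N}<10^{-3}|F|^{-\ell}<N^{-K}$ for large $\ell$. ◇

Part (iii) is DRIM's reporting rule, applied to the full motif space.

### 5.5 Comparison of motif alphabets

For each alphabet below, the uniform distribution is optimal in (1) (Section 7.1). The exponent equals $\rho+\log\Delta$ for $\rho\le\rho_1$, and equals $\log|F|$ for $\rho\ge\rho_2$. Between these points it is given by the minimum over $\theta$ in (1). In the table, $n=2^{\rho\ell}$.

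| Alphabet | $2^{E(\rho)\ell}$ for $\rho\le\rho_1$ | $\rho_1$ | $\rho_2$ | $2^{E(\rho)\ell}$ for $\rho\ge\rho_2$ |
|---|---|---|---|---|
| Bases and the wildcard | $2^\ell n$ | $1$ | $8/5$ | $5^\ell$ |
| DRIM's symbols $\mathtt{A,C,G,T,R,Y,W,S,N}$ | $4^\ell n$ | $1$ | $4/3$ | $9^\ell$ |
| IUPAC | $8^\ell n$ | $0.7806\ldots$ | $1.0440\ldots$ | $15^\ell$ |

In particular, under the CNF-SAT hypothesis, IUPAC motif discovery has no $(15-\varepsilon)^\ell N^{O(1)}$-time algorithm, even on lists of total length at most $2.07^\ell$.

## 6 Discussion

### 6.1 Addressing the three challenges

For (c1), the size of the motif space overstates the cost on short inputs. With polynomial dependence on the input length, the IUPAC base drops from 15 to 8. Under the CNF-SAT hypothesis it drops no further, and on long inputs the full $15^\ell$ is needed.

For (c2), the same hypothesis implies that a perfectly enriched motif is no easier to detect, in the exponent, than the best motif is to find. Our lists also violate the seed assumption unconditionally. By Lemma 4.6, every motif shorter than $\ell$ has score 1, even when a motif of length $\ell$ has the best possible score.

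For (c3), the factor $|F|^\ell$ can be replaced by $(\ell+1)^{24}2^{E(\rho)\ell}$. No smaller exponent is valid for all inputs of the given size.

### 6.2 Variants of the model

The lower bound in Theorem 5.5 survives three natural changes.

*Motif multiplicity.* Write every sequence twice. Since sequences begin and end with $\mathtt A^\ell$, this creates no new substring of length at most $\ell$. Every occurrence count becomes 0 or at least 2. DRIM's three-level multi-dimensional score then equals the binary score.

*Sequence length bias.* Pad all sequences to equal length with $\mathtt A$. No occurrence vector changes.

*Both strands.* The reverse complement of a framed motif contains $\mathtt G^{b+1}$, which appears in no sequence. So the perfect lists we construct remain perfect. A $K$-blank list becomes $2K$-blank, since the reverse complement of an IUPAC motif is an IUPAC motif.

### 6.3 Concluding remarks

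These are asymptotic worst-case results. The hard lists contain relatively few, very long sequences, and the constants are large. They give no numerical lower bound at $\ell=20$ and do not conflict with DRIM's success on biological data.

We have not determined the optimal power of $N$ in the running time. Nor have we treated a cap on the number of degenerate positions, such as DRIM imposes on its seeds.

## 7 Appendix I - Supplementary material

### 7.1 Properties of the exponent

Fix $P>0$. We have

$$H(\mu)-(\kappa(\mu,P)-\rho)^+=\min_{0\le\theta\le1}\big[H(\mu)-\theta\kappa(\mu,P)+\theta\rho\big].$$

The bracket is continuous, concave in $\mu$ and affine in $\theta$. By the minimax theorem, the maximum over $\mu$ commutes with the minimum over $\theta$. Gibbs' inequality gives

$$\max_\mu\,[H(\mu)-\theta\kappa(\mu,P)]=\log\sum_SP(S)^\theta.$$

This proves (2).

Since $P(S)^\theta\ge P(S)$ and $\sup_P\sum_SP(S)=\Delta$, we get $E(\rho)\ge\log\Delta$. For uniform $P$, the four singletons and one degenerate symbol give

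$$\sum_SP(S)^\theta\ge4^{1-\theta}+\tfrac12\ge\tfrac98\,4^{1-\theta}.$$

Also $\theta\rho+2(1-\theta)\ge\rho$ for $\rho\le2$. Hence $E(\rho)\ge\rho+\log(9/8)$, which completes (3).

Each alphabet in Section 5.5 is invariant under a group of permutations that is transitive on $\Sigma$. The sum $\sum_SP(S)^\theta$ is concave in $P$, so averaging over this group shows that the uniform distribution maximizes it for every $\theta$.

The resulting expression in (1) is convex in $\theta$. Differentiating at the endpoints shows that its minimum is at $\theta=1$ when $\rho\le\rho_1$, and at $\theta=0$ when $\rho\ge\rho_2$, where

$$\rho_1=\frac{\sum_{S\in F}|S|\log(4/|S|)}{\sum_{S\in F}|S|},\qquad\rho_2=\frac1{|F|}\sum_{S\in F}\log\frac4{|S|}.$$

### 7.2 The distance of the code

Put $r=3b$ and consider a fixed set of $s$ coordinates, with $1\le s\le m/r$. If it is the support of a codeword, then $s$ is even and, in each partition, the set lies within some $s/2$ parts. For one partition this has probability at most

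$$\binom{m/r}{s/2}\Big(\frac{sr}{2m}\Big)^s\le\Big(\frac{esr}{2m}\Big)^{s/2}.$$

The three partitions are independent. The expected number of codewords of weight $s$ is therefore at most

$$\Big(\frac{em}s\Big)^s\Big(\frac{esr}{2m}\Big)^{3s/2}=\Big[e\,(er/2)^{3/2}\sqrt{s/m}\Big]^s.$$

Choose $0<\alpha\le1/r$ so that the bracket is at most $1/10$ whenever $s\le\alpha m$. Summing over even $s\ge2$ bounds the probability that the code is not good by $1/99$.

### 7.3 Width reduction

First remove repeated literals and tautological clauses. While some clause has more than $k$ literals, take the first such clause and branch. In one branch, shorten it to its first $k$ literals. In the other, set these $k$ literals to false and simplify. The formula is satisfiable if and only if one of the two branches is.

A path in the branching tree has at most $c$ steps of the first kind and at most $v/k$ of the second. It is determined by the sequence of clauses at which it takes steps of the second kind. So there are at most $(c+1)^{v/k}$ leaves, and they can be listed in polynomial time per leaf.
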